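# Complete Relational Causal Discovery under Bridge Burning Semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

The RCD algorithm learns causal models from relational data. However, its completeness theorem rests on abstract ground graphs, which are now known to misrepresent the independence facts of relational models. Completeness has since been recovered only by replacing the original *bridge burning semantics* with a simpler path semantics. We characterize Markov equivalence under bridge burning and present the *conservative relational causal discovery* (CRCD) algorithm. We prove that CRCD is sound and complete under both semantics. We also prove that Markov equivalence under bridge burning is decidable but coNP-hard, even with three attributes. Unless P = NP, the efficient equivalence test known for path semantics therefore has no counterpart for the original models.

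## 1 INTRODUCTION

A causal discovery algorithm is *complete* if it orients every dependency whose direction is determined by conditional independence. The PC algorithm has this property for Bayesian networks (Spirtes et al., 2000; Meek, 1995). Maier et al. (2013a) extended PC to relational models, which describe interacting entities of several types. Their main theorem states that the resulting algorithm, RCD, returns a correct and maximally oriented model, given perfect tests, a sufficient hop threshold, and sufficient depth.

Later work narrowed this guarantee. Lee and Honavar (2015) showed that the abstract ground graphs used by RCD are not complete for relational *d*-separation. Neither RCD nor its successor RCD-Light (Lee and Honavar, 2016a) is complete (see Lee and Honavar, 2019). The RpCD algorithm (Lee and Honavar, 2016b) is complete, but for *path semantics*, which assigns different ground graphs to a model. To our knowledge, neither a complete algorithm nor a characterization of Markov equivalence has been given for bridge burning, the semantics for which RCD was designed.

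We provide both, under the assumptions of the RCD theorem. We show that two models entail the same relational independencies exactly when their ground graphs are Markov equivalent on every skeleton (Theorem 1). Our main result is that a new algorithm, CRCD, orients exactly the dependencies on which all equivalent models agree (Theorem 4). The exponent in its running time is the number of *attributes* that cause an attribute. The depth of RCD counts causal *relational variables*, which can be far more numerous.

We also identify an obstacle to the earlier approach. RpCD determines from the dependencies which unshielded triples can occur in a ground graph. Under bridge burning that task is NP-hard, and Markov equivalence is coNP-hard (Theorem 5). CRCD never decides whether a triple is unshielded.

## 2 EXAMPLE

Consider studios, producers, movies, and actors. Let $H$ be the one-to-one path from a studio to the producer who heads it. Let $C$ be the many-to-many path from a studio to the producers it has under contract. Let

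$$Q=[\text{Producer, Makes, Movie, Stars-In, Actor, Stars-In, Movie}],$$

with many-to-many relationships. Let $X$ be a producer's reputation, $Y$ a studio's value, and $Z$ a movie's success. Writing a tilde for reversal and juxtaposition for concatenation, take the model

$$Q.Z\to X,\quad \tilde HCQ.Z\to X,\quad HQ.Z\to Y,\quad CQ.Z\to Y,\quad H.X\to Y .$$

Under path semantics, the same movies always influence a studio and its head. The last dependency can then be reversed without changing any independence fact.

Bridge burning forbids a traversal to return to an item that it reached earlier by *any* route. Suppose studio $s$ is headed by $p$ and has contracts with $p$ and $p'$. These producers make movies $m$ and $m'$, respectively, which share an actor. From $s$, the path $CQ$ reaches both movies at once and cannot return to either, while $HQ$ ends at $m'$. From $p$, the path $\tilde HCQ$ ends at $m$. Hence $m.Z\to p.X\to s.Y$ is unshielded, and reversing the last dependency creates an unshielded collider.

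By Theorem 1, this direction is identifiable under bridge burning, although it is not under path semantics. Section 6 shows that skeletons of this kind can be hard to find. Section 4 shows how to learn the direction without finding them.

## 3 BACKGROUND

We use the models of Maier et al. (2013a,b), treating skeletons as graphs as in Lee and Honavar (2015).

### 3.1 RELATIONAL DATA AND MODELS

A *schema* has entity classes and relationship classes, together called item classes. Each relationship class $R$ joins two or more distinct entity classes $E$, each with $card(R,E)\in\{\text{ONE},\text{MANY}\}$. Each attribute $X$ belongs to one item class $I_X$.

A *skeleton* is a finite bipartite graph of entity and relationship items. An item of class $R$ has exactly one neighbor in each participating class. If $card(R,E)=\text{ONE}$, an item of class $E$ has at most one neighbor of class $R$. Two relationship items may join the same entities. (Forbidding this affects only our proof of the upper bound in Theorem 5.)

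A *relational path* $P=[P_0,\dots,P_\ell]$, with $\ell$ hops and perspective $P_0$, is an alternating sequence of incident classes. It contains no $[E,R,E]$, and it contains $[R,E,R]$ only if $card(R,E)=\text{MANY}$. It has cardinality MANY if it contains a step $[E,R]$ with $card(R,E)=\text{MANY}$. It is *one-to-one* if neither $P$ nor its reverse $\tilde P$ has cardinality MANY. The *type* of a walk in a skeleton is its sequence of classes. A walk is *simple* if it repeats no item, and the type of a simple walk is always a relational path.

Under bridge burning, the *layers* of $P$ from an item $i$ of class $P_0$ are $L_0=\{i\}$ and

$$L_r=\{\text{items of class }P_r\text{ with a neighbor in }L_{r-1}\}\setminus(L_0\cup\dots\cup L_{r-1}).\tag{1}$$

The *terminal set* $P|_i$ is $L_\ell$. Under path semantics, $P|_i$ is instead the set of endpoints of simple walks of type $P$ from $i$. We use bridge burning unless stated otherwise.

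A *relational variable* $P.X$ pairs a path ending at $I_X$ with $X$. We abbreviate $[I_X].X$ to $X$. A *model* $\mathcal M$ is a finite set of dependencies $P.X\to Y$, where $P$ has perspective $I_Y$. Its *class graph* has an edge $X\to Y$ whenever there is such a dependency, and must be acyclic. We write $pa(X)$ for the parents of $X$ in this graph and call $\max_X|pa(X)|$ the *class in-degree*. No vertex is its own descendant. The *ground graph* on a skeleton has an edge $i.X\to j.Y$ whenever $i\in P|_j$ for a dependency $P.X\to Y$.

**Lemma 1**

*(a) Every $j\in P|_i$ ends a simple walk of type $P$ from $i$ whose $r$th item lies in layer $r$, for every $r$.*

*(b) If $P$ is the type of a shortest walk from $i$ to $j$, then $j\in P|_i$.*

*(c) In a tree skeleton, $j\in P|_i$ if and only if the simple walk from $i$ to $j$ has type $P$.*

*(d) If the skeleton is a tree or $P$ is one-to-one, then $j\in P|_i$ if and only if $i\in\tilde P|_j$.*

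*(e) For every class $I$ and bound $L$, some tree skeleton has an item $i$ of class $I$ with the following property. For every $P$ with perspective $I$ and at most $L$ hops, $P|_i$ is nonempty, and it has at least two items if $P$ has cardinality MANY.*

**Proof.** (a) Trace predecessors back through the layers, which are disjoint.

(b) The $r$th item of a shortest walk has distance $r$ from $i$, so it lies in no layer before $r$.

(c) This follows from (a) and (b).

(d) For trees, use (c). If $P$ is one-to-one, each item starts at most one walk of each prefix type. So $j\in P|_i$ exactly when a simple walk of type $P$ leads from $i$ to $j$. The same holds for $\tilde P$.

(e) Grow a tree from $i$. Give each relationship item new entities for its missing participants. Give each entity at distance less than $L$ two new items of every incident MANY class, and one of every incident ONE class that it lacks. Every step of $P$ can then be taken away from the root, and a MANY step can be taken in two ways. ∎

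### 3.2 RELATIONAL *d*-SEPARATION

Let $\mathbf U,\mathbf V,\mathbf W$ be disjoint sets of variables with a common perspective. A model entails $\mathbf U\perp\!\!\!\perp\mathbf V\mid\mathbf W$ if, for every skeleton and base item $i$, the nodes $\mathbf W|_i$ *d*-separate $\mathbf U|_i\setminus\mathbf W|_i$ from $\mathbf V|_i\setminus\mathbf W|_i$ in the ground graph. A *perfect test* reports whether the true model entails such a statement. Two models are *Markov equivalent* if they entail the same statements. A dependency is *compelled* if it belongs to every equivalent model.

We use two results about directed acyclic graphs.

* Two such graphs have the same *d*-separations if and only if they have the same adjacencies and unshielded colliders (Verma and Pearl, 1990).
* In that case one can be turned into the other by successively reversing edges $X\to Y$ with $pa(Y)=pa(X)\cup\{X\}$ (Chickering, 1995). Each reversal exchanges two in-degrees, so the maximum in-degrees agree.

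The next two lemmas are forms of the relational Markov condition and of adjacency faithfulness (Maier et al., 2013b; Lee and Honavar, 2015).

**Lemma 2** *Let $\mathbf W$ be a set of variables with perspective $I_X$ that contains all causes of $X$ and uses only attributes in $pa(X)$. If $Z$ is not a descendant of $X$ and $R.Z\notin\mathbf W\cup\{X\}$, then $X\perp\!\!\!\perp R.Z\mid\mathbf W$. The case $Z=X$ is included.*

**Proof.** The set $\mathbf W|_i$ contains all parents of $i.X$. Neither it nor $R.Z|_i$ contains $i.X$ or a descendant of $i.X$. Consider a path from $i.X$ to a node of $R.Z|_i\setminus\mathbf W|_i$. If it leaves through a parent, it is blocked there. If it leaves through a child, it contains a collider, and it is blocked at the first one. ∎

Let $N[X]$ be the set of variables $P.Y$ such that $P.Y\to X$ or $\tilde P.X\to Y$ is in $\mathcal M$.

**Lemma 3** *If $P.Y\in N[X]$, then no set separates $X$ from $P.Y$. Markov equivalent models have the same sets $N[X]$.*

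**Proof.** Take a tree skeleton with $j\in P|_i$. The nodes $i.X$ and $j.Y$ are adjacent by Lemma 1(d). By Lemma 1(c), no other variable contains $j.Y$ from base $i$. This proves the first claim.

If $Y\ne X$ and $P.Y\notin N[X]$, then one of $X,Y$ is not a descendant of the other. Lemma 2 separates $X$ from $P.Y$, or $Y$ from $\tilde P.X$. So the entailed statements determine $N$. ∎

Let $G$ be the undirected class graph of $\mathcal M$. All dependencies between two attributes point the same way. Hence the models with the same sets $N[X]$ correspond to the acyclic orientations of $G$. We call them the *orientations* of $\mathcal M$.

## 4 EDGE ORIENTATION

This section introduces two orientation rules and proves them sound and complete. Fix a model $\mathcal M$ whose dependencies have at most $h$ hops and whose class in-degree is at most $k$.

### 4.1 SCREENING SETS AND MARKOV EQUIVALENCE

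For a set $\mathbf B$ of attributes, let $N[X;\mathbf B]$ consist of the variables in $N[X]$ whose attribute lies in $\mathbf B$.

**Definition 1 (Screening set)** A set $\mathbf B$ of neighbors of $X$ in $G$ *screens $X$ from $Z$* if

$$X\perp\!\!\!\perp R.Z\mid N[X;\mathbf B]$$

for every $R.Z\notin N[X;\mathbf B]\cup\{X\}$ with perspective $I_X$ and at most $2h$ hops.

By Lemma 2, $pa(X)$ screens $X$ from itself and from every other non-descendant. A screening set must work for all paths $R$ at once. As a result, it carries information about every unshielded triple with the given attributes, in whichever skeleton the triple occurs.

**Lemma 4** *Let $i.X-j.Y-l.Z$ be an unshielded triple in a ground graph of $\mathcal M$, where possibly $X=Z$. Let $\mathbf B$ screen $X$ from $Z$. Suppose that the skeleton is a tree, or that every dependency directed from $X$ to a member of $\mathbf B$ is one-to-one. Then the triple is a non-collider if and only if $Y\in\mathbf B$.*

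**Proof.** Let $\mathbf W=N[X;\mathbf B]$. Then $\mathbf W|_i$ is exactly the set of neighbors of $i.X$ whose attribute lies in $\mathbf B$. For parents this is the definition of the ground graph. For children it follows from the hypothesis and Lemma 1(d). In particular, $l.Z\notin\mathbf W|_i$, and $j.Y\in\mathbf W|_i$ if and only if $Y\in\mathbf B$.

Let $R$ be the type of a shortest walk from $i$ to $l$. It has at most $2h$ hops by Lemma 1(a), and $l\in R|_i$ by Lemma 1(b). Since $l.Z\notin\mathbf W|_i\cup\{i.X\}$, we have $R.Z\notin\mathbf W\cup\{X\}$. By Definition 1, $\mathbf W|_i$ blocks the triple. It therefore contains $j.Y$ if the triple is a non-collider, and omits $j.Y$ otherwise. ∎

**Lemma 5** *Let $P.X\in N[Y]$, where $P$ has cardinality MANY. If $\mathbf B$ screens $X$ from itself, then $Y\in\mathbf B$ if and only if $Y\in pa(X)$.*

**Proof.** Lemma 1(e) gives a tree with distinct $i,i'\in P|_j$. The triple $i.X-j.Y-i'.X$ is unshielded because no dependency joins $X$ to itself. It is a non-collider exactly when $Y\in pa(X)$. Apply Lemma 4. ∎

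**Theorem 1** *Two models are Markov equivalent if and only if, on every skeleton, their ground graphs have the same adjacencies and unshielded colliders. Equivalent models differ only in the directions of one-to-one dependencies, and they have the same class in-degree.*

**Proof.** Sufficiency follows from Verma and Pearl (1990).

For necessity, let $\mathcal M'$ be equivalent to $\mathcal M$. By Lemma 3 the two models have the same sets $N[X]$, and hence the same screening sets. A dependency that is not one-to-one can be written as $P.X\in N[Y]$ with $P$ of cardinality MANY. Apply Lemma 5 in both models with $\mathbf B=pa_{\mathcal M}(X)$. This shows that they direct the dependency in the same way. By Lemma 1(d), their ground graphs have the same adjacencies.

Take an unshielded triple $i.X-j.Y-l.Z$, named so that $Z$ is not a descendant of $X$ in $\mathcal M$. Then $\mathbf B=pa_{\mathcal M}(X)$ screens $X$ from $Z$. In $\mathcal M$ no dependency leads from $X$ to $\mathbf B$, and in $\mathcal M'$ any such dependency is one-to-one. Lemma 4 applies to both models and gives the triple the same status in each.

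Finally, every unshielded triple of $G$ is realized in a tree skeleton, by Lemma 1(d) and (e). The two class graphs thus have the same adjacencies and unshielded colliders, and so the same maximum in-degree. ∎

### 4.2 ORIENTATION BY UNANIMOUS VOTE

Let $\mathcal B(X,Z)$ be the family of sets of size at most $k$ that screen $X$ from $Z$.

**Definition 2 (Bivariate vote)** For each ordered pair $X,Y$ of adjacent attributes: (1) if $Y$ lies in every member of $\mathcal B(X,X)$, record $Y\to X$; (2) if $Y$ lies in no member, record $X\to Y$.

Let $\mathcal B^*(X,Z)$ consist of the members of $\mathcal B(X,Z)$ that contain no $Y$ for which the bivariate vote recorded $X\to Y$. This pruning deals with the asymmetry of bridge burning, under which the reverse of a dependency's path may reach nodes that are not children.

**Definition 3 (Triple vote)** For each $Y$ and all neighbors $X,Z$ of $Y$ in $G$, let $\mathcal F=\mathcal B^*(X,Z)\cup\mathcal B^*(Z,X)$. (1) If $Y$ lies in every member of $\mathcal F$, record the *non-collider* $(X,Y,Z)$, which forbids having both $X\to Y$ and $Z\to Y$. (2) If $Y$ lies in no member, record $X\to Y$ and $Z\to Y$.

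In Definition 3, $X$ and $Z$ may be equal or adjacent, and the triple may be shielded in every ground graph.

### 4.3 PROOF OF SOUNDNESS

**Theorem 2** *Every vote is taken over a nonempty family, and every model equivalent to $\mathcal M$ satisfies all recorded constraints.*

**Proof.** Let $\mathcal M'$ be equivalent to $\mathcal M$, possibly $\mathcal M$ itself, with parent sets $pa'$. By Theorem 1 these sets have size at most $k$. By Lemmas 2 and 3, $pa'(X)\in\mathcal B(X,Z)$ whenever $Z$ is not a descendant of $X$ in $\mathcal M'$.

Bivariate vote: The set $pa'(X)$ is one of the voters, so a unanimous vote agrees with $\mathcal M'$. It follows that $pa'(X)$ is never pruned.

Triple vote: The rule is symmetric in $X$ and $Z$, so assume that $Z$ is no later than $X$ in a topological order of $\mathcal M'$. Then $pa'(X)\in\mathcal F$. In case (1), $Y\to X$ holds in $\mathcal M'$, which satisfies the non-collider. In case (2), $X\to Y$ holds in $\mathcal M'$. Thus $Y$ is later than $X$ and hence later than $Z$, so $Z\to Y$ holds as well. ∎

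### 4.4 PROOF OF COMPLETENESS

**Theorem 3** *Every orientation of $\mathcal M$ that satisfies the recorded constraints is Markov equivalent to $\mathcal M$.*

**Proof.** Let $\mathcal M'$ be such an orientation. By Lemma 5, the bivariate vote records the true direction of every dependency that is not one-to-one. So $\mathcal M'$ and $\mathcal M$ differ only on one-to-one dependencies. By Lemma 1(d), their ground graphs have the same adjacencies.

Let $i.X-j.Y-l.Z$ be an unshielded triple on any skeleton, and let $\mathbf B\in\mathcal B^*(X,Z)$. Because of the pruning, every dependency of $\mathcal M$ directed from $X$ to a member of $\mathbf B$ is one-to-one. By Lemma 4, $Y\in\mathbf B$ exactly when the triple is a non-collider for $\mathcal M$. Reading the triple backward gives the same conclusion for every member of $\mathcal B^*(Z,X)$.

The triple vote is therefore unanimous, and it records the status of the triple in $\mathcal M$. The model $\mathcal M'$ obeys this constraint. Theorem 1 now gives equivalence. ∎

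## 5 THE CRCD ALGORITHM

Like PC and RCD, CRCD first finds the dependencies and then orients them. Both phases search over sets of attributes. In Algorithm 1, $N$ denotes the current candidate sets.

**ALGORITHM 1:** CRCD(*schema*, $h$, $k$)

```
1  N[X] ← all P.Y with perspective I_X, Y ≠ X, and at most h hops
   // Phase I
2  for each X and each attribute set B with X ∉ B and |B| ≤ k do
3      for each P.Y ∈ N[X] do
4          if X ⫫ P.Y | N[X;B] \ {P.Y} then
5              delete P.Y from N[X] and reverse(P).X from N[Y]
   // Phase II
6  find all screening sets of size at most k
7  record the constraints of the bivariate vote, then of the triple vote
8  for each ordered pair X, Y of adjacent attributes do
9      if no acyclic orientation satisfies the constraints and Y → X then
10         direct all dependencies between X and Y toward Y
11 return the dependencies in N, with these directions
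```

Line 9 uses the sink elimination of Dor and Tarsi (1992), which Lee and Honavar (2016b) adapted to non-collider constraints. Given arrows and non-colliders, call $Y$ *removable* from a set $\mathbf A\ni Y$ if there is no arrow $Y\to X$ with $X\in\mathbf A$ and no non-collider $(X,Y,Z)$ with $X,Z\in\mathbf A$.

**Lemma 6** *Start from all attributes and delete removable ones, in any order, for as long as possible. The set becomes empty if and only if some acyclic orientation of $G$ satisfies the constraints.*

**Proof.** If the set becomes empty, direct each edge toward the endpoint deleted first. This orientation is acyclic and satisfies the constraints. Conversely, fix a topological order of a solution. The last member of any nonempty set is removable from it, so the process cannot stop early. ∎

As for RCD, the main theorem assumes causal sufficiency and a skeleton that is not caused by the attributes.

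**Theorem 4** *Let the schema have $n$ attributes and $p$ relational paths of at most $h$ hops. Let the true model have dependencies of at most $h$ hops and class in-degree at most $k$. Given perfect tests, under either bridge burning or path semantics:*

1. *CRCD finds exactly the true dependencies, up to direction.*
2. *The acyclic orientations that satisfy its constraints are exactly the models Markov equivalent to the true model.*
3. *It directs every compelled dependency correctly and leaves every other dependency undirected.*
4. *It uses at most $2p^2n^{k+2}$ tests, on variables of at most $2h$ hops. Its running time is polynomial in this bound, $h$, and the size of the schema.*

**Proof.** (1) By Lemma 3, Phase I never deletes a true candidate. Consider a false candidate $P.Y\in N[X]$. After replacing it by its reverse if necessary, $Y$ is not a descendant of $X$. If the candidate survives until $\mathbf B=pa(X)$ is tried, then the conditioning set in line 4 satisfies Lemma 2, and the candidate is deleted.

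(2) This is Lemma 3 together with Theorems 2 and 3.

(3) By (2), the condition in line 9 holds exactly when every equivalent model has $X\to Y$.

(4) For each $X$ there are at most $n^k$ sets $\mathbf B$. For each of them, Phase I tests at most $np$ variables. Phase II tests at most $np^2$, because a path of at most $2h$ hops splits into two paths of at most $h$ hops. The votes take polynomial time, and so does line 9 by Lemma 6.

These arguments use terminal sets only through Lemma 1. That lemma also holds for path semantics, with layers read as terminal sets of prefixes. ∎

CRCD does not need to be told which semantics holds. If no bound $k$ is known, taking $k=n-1$ requires at most $2^n n^2p^2$ tests. For a fixed number of attributes, the number of tests is thus quadratic in $p$, however many dependencies the model has.

## 6 THE COMPLEXITY OF MARKOV EQUIVALENCE

CRCD obtains its information about unshielded triples from independence tests. We now show that this information cannot be computed efficiently from the dependencies, unless P = NP.

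**Theorem 5** *Under bridge burning, deciding whether two models are Markov equivalent is coNP-hard and lies in coNEXPTIME. Hardness holds for binary relationships, three attributes, and models that differ in the direction of one dependency.*

The reduction is from 3-colorability. It relies on the following consequence of (1).

**Lemma 7** *Let $w_0,\dots,w_\ell$ be a walk of type $P$, and take the layers of $P$ from $w_0$. If $w_r\in L_r$ and $w_\ell\notin L_\ell$, then some $w_s$ with $s>r$ lies in a layer before $s$.*

**Proof.** Take the first $s>r$ with $w_s\notin L_s$. ∎

We call such an item *burned*. Its class must occur earlier in $P$. Requiring that an item stay outside a terminal set therefore forces other walks to exist, and the reduction chains these requirements together.

### 6.1 THE CONSTRUCTION

Let $\Gamma$ be a graph on $\{1,\dots,m\}$, with $m\ge2$. The schema has two overlapping sequences of entity classes:

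$$\text{spine: }\ y,\ t_{3m},\dots,t_1,\ b_1,\dots,b_m,\ o,\ a_m,\dots,a_1,\ x;$$

$$\text{track: }\ x,\ a_1,\ c,\ a_2,\dots,a_m,\ \ t_{3m},t_{3m-1},t_{3m-2},b_m,\ \dots,\ t_3,t_2,t_1,b_1 .$$

Each consecutive pair on the spine has its own one-to-one relationship class. Each consecutive pair on the track has its own many-to-many relationship class. Let $S(u,v)$ and $T(u,v)$ be the paths from $u$ to $v$ along the spine and the track. *Block $i$* consists of $b_i$ and the three *color classes* $t_{3i-2},t_{3i-1},t_{3i}$. The color of $t_r$ is $r \bmod 3$.

A new one-to-one relationship gives a path $H$ from $y$ to $x$. A new many-to-many relationship gives a path $e$ from $o$ to a new entity class $z$. There are also loops $\lambda$ from $c$ to $c$ and $\mu$ from $z$ to $z$. Each loop uses one new entity class and two new many-to-many relationship classes. Put

$$F(u)=S(u,o)\,e,\qquad K(v)=T(x,c)\,\lambda\,T(c,v),$$

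$$A_i(v)=S(x,a_i)\,T(a_i,v),\qquad B_i(v)=S(y,v)\,T(v,a_i).$$

The *target* is $C=S(y,x)\,K(b_1)\,F(b_1)\,\mu$. The *guards* are the following paths.

| | Guard | Range |
|---|---|---|
| G1 | $K(b_j)F(b_j)$ and $K(b_j)F(b_j)\mu$ | all $j$ |
| G2 | $A_1(b_j)F(b_j)\mu$ | all $j$ |
| G3 | $S(s,u)T(u,b_j)F(b_j)$ | $u\ne x$ a spine class before $b_j$ on the track; $s=y$ if $u$ is some $a_i$, and $s=x$ otherwise |
| G4 | $A_i(v)F(v)$ | $v$ in block $j$, where $j=i-1$ or $j>i$ |
| G5 | $B_l(b_i)F(a_l)$ | $l\ge i$ |
| G6 | $B_l(t)F(a_l)$ | $t$ a color class in block $i<m$, where $l=i$ or $l\ge i+2$ |
| G7 | $A_j(t')S(t',t)T(t,b_i)F(b_i)$ | $i<j$ adjacent in $\Gamma$; $t,t'$ of equal color in blocks $i,j$ |

There are $O(m^2)$ guards, each of length $O(m)$. No guard starting at $y$ contains $x$, and no guard starting at $x$ contains $y$.

Place attributes $X,Y,Z$ on $x,y,z$. For each path $D$ that is a guard or the target, include two dependencies:

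* $D.Z\to Y$ and $\tilde HD.Z\to X$, if $D$ starts at $y$;
* $D.Z\to X$ and $HD.Z\to Y$, if $D$ starts at $x$.

Adding $H.X\to Y$ gives $\mathcal M$. Adding $\tilde H.Y\to X$ instead gives $\mathcal M'$.

A *witness* is a skeleton with items $\bar y,\bar x,\bar z$ such that $\bar x\in H|_{\bar y}\cap S(y,x)|_{\bar y}$, and $\bar z$ lies in $[\![C]\!]$ but in $[\![D]\!]$ for no guard $D$. Here $[\![D]\!]$ is the terminal set of $D$ from $\bar x$ or $\bar y$, according to its perspective.

**Lemma 8** *$\mathcal M$ and $\mathcal M'$ are inequivalent if and only if a witness exists.*

**Proof.** The ground graphs have the same adjacencies, and the edges between $X$ and $Y$ form a matching. By Theorem 1, the models are equivalent exactly when $\bar x.X$ and $\bar y.Y$ have the same $Z$-parents whenever $\bar x\in H|_{\bar y}$.

Prefixing $H$ or $\tilde H$ to a guard adds only classes that the guard does not contain. So each guard contributes the same parents to both nodes. In $C$, the class $x$ occurs only at the end of $S(y,x)$, where the layer has at most one item. If that item is $\bar x$, then $\tilde HC|_{\bar x}$ is empty. Otherwise $\tilde HC|_{\bar x}=C|_{\bar y}$. The parent sets therefore differ exactly in a witness. ∎

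The *anchor walk* of a witness is the walk of type $S(y,x)$ from $\bar y$ to $\bar x$. Its entity of class $u$ is the *anchor* $\bar u$. Since spine relationships are one-to-one, a walk along the spine that meets the anchor walk stays inside it. For $u$ before $v$ on the track, a *link* $(u,v)$ is a walk of type $T(u,v)$ from $\bar u$ to $\bar v$.

**Lemma 9** *Let $(U_l,u_l)$, for $1\le l\le m$, be one of the families $(K(b_l),b_l)$, $(A_1(b_l),b_l)$, or $(B_l(v),a_l)$ with $v$ a fixed class of some block. If an item of $[\![U_j]\!]$ starts a walk of type $F(u_j)$ to $\bar z$, then $\bar z\in[\![U_lF(u_l)]\!]$ for some $l\ge j$. If the walk has type $F(u_j)\mu$, then $\bar z$ lies in $[\![U_lF(u_l)]\!]$ or $[\![U_lF(u_l)\mu]\!]$ for some $l\ge j$.*

**Proof.** Take the largest $l\ge j$ for which the walk's item of class $u_l$ lies in $[\![U_l]\!]$. The only classes shared by $U_l$ and $F(u_l)\mu$ are $u_l,\dots,u_m$. For $l'>l$, the only layer of $U_l$ of class $u_{l'}$ is $[\![U_{l'}]\!]$. By the choice of $l$, no later item of the walk is burned, except possibly $\bar z$ at the end of $\mu$. In that case $\bar z\in[\![U_lF(u_l)]\!]$. Otherwise Lemma 7 puts $\bar z$ in the final layer. ∎

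### 6.2 FROM A WITNESS TO A COLORING

**Lemma 10** *If a witness exists, then $\Gamma$ is 3-colorable.*

**Proof.** We show that the witness contains links that select a color in each block.

*Claim 1:* $\bar z\in[\![A_1(b_1)F(b_1)]\!]$.

*Proof.* Take a walk of type $C$ to $\bar z$ as in Lemma 1(a). Let $c^*$ and $q$ be its items at the ends of $\lambda$ and $K(b_1)$.

Suppose $c^*\in[\![T(x,c)\lambda]\!]$. The remaining classes of $K(b_1)$ each occur once in it, so $q\in[\![K(b_1)]\!]$. Lemma 9 then puts $\bar z$ in the terminal set of a guard G1, a contradiction. Since $c$ is the only repeated class of $T(x,c)\lambda$, Lemma 7 gives $c^*\in[\![T(x,c)]\!]$.

Thus track relationships join some item $a'$ of class $a_1$ to both $\bar x$ and $c^*$. If $a'\ne\bar a_1$, Lemma 7 gives $c^*\in[\![S(y,x)T(x,c)]\!]$. This is impossible, because $c^*$ lies in a later layer of $C$. Hence $a'=\bar a_1$. The path $A_1(b_1)$ repeats no class, so $q\in[\![A_1(b_1)]\!]$. Now apply Lemma 9. Guards G2 and G4 exclude every outcome except the claimed one. □

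*Claim 2:* There is a link $(a_1,b_1)$, and a walk of type $e$ from $\bar o$ to $\bar z$.

*Proof.* Take a walk given by Claim 1. Let $q_1,\dots,q_m$ be the items of classes $b_1,\dots,b_m$ on its final segment, of type $F(b_1)$. It suffices to show $q_1=\bar b_1$. Suppose not. Then that segment is disjoint from the anchor walk.

Choose a shortest walk of type $T(u,b_j)$ from $\bar u$ to $q_j$, over all pairs $(u,j)$ allowed in G3. One exists for $(a_1,1)$. Extend it to a walk to $\bar z$ whose type is the corresponding guard G3. By Lemma 7 some item is burned. None of the three segments repeats a class, so there are two cases.

(i) The earlier layer belongs to $S(s,u)$. Then the item lies on the anchor walk, so it is not in the final segment. It is an anchor strictly inside the track segment, and it starts a shorter walk to $q_j$.

(ii) The earlier layer lies strictly inside the track segment. Then the item is $q_l$ for some $l>j$. It is reached from $\bar u$ by a walk of type $T(u,b_l)$, which is shorter.

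Both cases contradict minimality. □

For $v$ in block $j$, the only repeated classes of $A_i(v)F(v)$ are the $b_l$ with $l>j$. Claim 2 and Lemma 7 therefore give:

$(*)$ If there is a link $(a_i,v)$ with $v$ in block $j$, and $A_i(v)F(v)$ is a guard, then there is a link $(a_i,b_l)$ with $l>j$.

*Claim 3:* There is no link $(a_i,v)$ with $v$ in a block $j>i$.

*Proof.* Otherwise take one with $j$ largest, and apply $(*)$ with G4. □

*Claim 4:* Suppose there is a link $(a_i,b_i)$. Then there are links $(a_i,\tau_i)$ and $(\tau_i,b_i)$ for some color class $\tau_i$ of block $i$. If $i<m$, there is also a link $(a_{i+1},b_{i+1})$.

*Proof.* The reversed link extends to a walk to $\bar z$ of type $B_i(b_i)F(a_i)$, a guard G5. Its repeated classes are the color classes of blocks $i,\dots,m$ and the $a_l$ with $l>i$. A burned $\bar a_l$ would lie in $[\![B_l(b_i)]\!]$, which Lemma 9 and G5 exclude. So the link passes through the anchor of a color class. Let $\tau_i$ be the class of the one nearest to $\bar a_i$ along the link. It lies in block $i$ by Claim 3, and its anchor splits the link as required.

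Let $i<m$. The part of the link between $\bar\tau_i$ and $\bar a_i$ extends to a walk to $\bar z$ of type $B_i(\tau_i)F(a_i)$, a guard G6. By the choice of $\tau_i$, no item of a color class is burned. Hence $\bar a_l\in[\![B_l(\tau_i)]\!]$ for some $l>i$. Lemma 9 and G6 force $l=i+1$, so there is a link $(a_{i+1},\tau_i)$. Now $(*)$, G4, and Claim 3 give a link $(a_{i+1},b_{i+1})$. □

Claims 2 and 4 yield $\tau_1,\dots,\tau_m$. Give vertex $i$ the color of $\tau_i$. Suppose adjacent vertices $i<j$ receive the same color. The links $(a_j,\tau_j)$ and $(\tau_i,b_i)$ then extend to a walk to $\bar z$ whose type is a guard G7. Its only repeated classes are the $b_l$ with $l>j$. Lemma 7 gives a link $(a_j,b_l)$ for such an $l$, contrary to Claim 3. ∎

### 6.3 FROM A COLORING TO A WITNESS

**Lemma 11** *If $\Gamma$ is 3-colorable, then a witness exists.*

**Proof.** Let $\tau_i$ be the color class in block $i$ given by a proper coloring. Start with an anchor walk, a walk of type $H$ from $\bar y$ to $\bar x$, and a walk of type $e$ from $\bar o$ to an item $\bar z$. Add the following walks, each with new and distinct interior items:

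* a walk $W$ of type $K(b_1)F(b_1)\mu$ from $\bar x$ to $\bar z$, whose item at the end of $\lambda$ we call $c^*$;
* a walk of type $T(x,a_1)$ from $\bar x$ to $\bar a_1$, and one of type $T(a_1,c)$ from $\bar a_1$ to $c^*$;
* links $(a_i,\tau_i)$ and $(\tau_i,b_i)$ for all $i$, and links $(a_{i+1},\tau_i)$ for $i<m$.

The cardinality constraints hold. The only links that do not start at $x$ are

$$(a_i,\tau_i),\quad(a_i,b_i),\quad(\tau_i,b_i),\quad(a_{i+1},\tau_i),\quad(a_{i+1},b_i).\tag{2}$$

The layers of $C$ follow the anchor walk to $\bar x$. They cannot return to $\bar a_1$, so they continue along $W$ alone. Hence $\bar z\in[\![C]\!]$. It remains to check the guards.

G1: Every walk of type $\lambda$ ends at $c^*$, and $c^*\in[\![T(x,c)]\!]$. These terminal sets are empty.

G2: For $j>1$, no item of $[\![A_1(b_j)]\!]$ has a spine relationship, so the terminal set is empty. For $j=1$, Lemma 7 and (2) put $\bar z$ in the earlier layer $[\![A_1(b_1)F(b_1)]\!]$.

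For any other guard $D$, suppose $\bar z\in[\![D]\!]$ and take a walk as in Lemma 1(a). It is simple and has no burned item. Its last segment $e$ starts at $\bar o$, so its first and last spine segments lie in the anchor walk. So does the middle spine segment of G7, because items of color classes have spine relationships only if they are anchors. Every track segment is therefore a link or a reversed link.

G3: The walk would visit $\bar o$ twice.

G4: By (2), $v$ lies in block $i-1$. The final segment then visits $\bar b_i$, which lies in the earlier layer $[\![A_i(b_i)]\!]$.

G5: Every link $(a_l,b_i)$ passes through $\bar\tau_i$, which the walk has already visited on the spine.

G6: By (2), $t=\tau_i$ and $l=i$. The link $(a_{i+1},\tau_i)$ has no interior anchor, so $\bar a_{i+1}\in[\![B_{i+1}(\tau_i)]\!]$ by Lemma 7. Thus $\bar a_{i+1}$ is burned in the final segment.

G7: By (2), $t=\tau_i$ and $t'=\tau_j$. These have different colors.

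Each case is contradictory, so the skeleton is a witness. ∎

### 6.4 PROOF OF THEOREM 5

The construction takes polynomial time. By Lemmas 8, 10, and 11, the two models are equivalent exactly when $\Gamma$ is not 3-colorable. This proves hardness.

For the upper bound, Theorem 1 says that two models are inequivalent exactly when, on some skeleton, their ground graphs differ in an adjacency or an unshielded collider. Such a difference involves at most three items. Guess the attributes involved. The existence of the skeleton can then be stated by a sentence of polynomial size in two-variable logic with counting:

* Unary class predicates and one symmetric binary predicate describe the skeleton. Counting quantifiers express participation and cardinality.
* Three singleton predicates mark the items.
* For each marked item and each prefix of a dependency's path, a unary predicate is defined by (1).
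* The required difference is a Boolean combination of statements that a marked item satisfies one of these predicates.

Finite satisfiability for this logic is in NEXPTIME (Pratt-Hartmann, 2005). ∎

A witness exists exactly when some ground graph of $\mathcal M$ has an unshielded triple with attributes $Z,Y,X$, in that order. Deciding whether such a triple exists is therefore NP-hard.

## 7 RELATED WORK

This paper draws on three lines of research. The first is relational causal discovery. The two-phase design comes from PC and RCD, and the bivariate vote is a form of the relational bivariate orientation rule of Maier et al. (2013a). The closest work is that of Lee and Honavar (2016b), who characterize equivalence through unshielded triples, test it efficiently, and give a complete algorithm, all under path semantics. Orienting the class graph subject to non-collider constraints is their idea (2016a,b). For path semantics, Theorem 4 recovers their completeness guarantee with a different algorithm. Our contributions are the results for bridge burning and the screening argument behind them. Extensions to cycles (Ahsan et al., 2023) and latent confounders (Negro et al., 2025) reason over abstract ground graphs and do not settle the question studied here.

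Second, requiring unanimity among separating sets comes from Conservative PC (Ramsey et al., 2006). There it protects against unfaithfulness on triples known to be unshielded. Here the tests are perfect, and unanimity makes it safe to vote on triples whose shielding is unknown.

Finally, Markov equivalence is known to be hard for some other graphical models. For example, it is coNP-complete for the directed correlation graphs of Mogensen and Hansen (2022). In Theorem 5 every ground graph is an ordinary directed acyclic graph, and the hardness comes from quantifying over skeletons.

## 8 CONCLUSIONS

We characterized Markov equivalence for relational causal models under bridge burning semantics and proved that CRCD recovers the exact equivalence class. This provides the guarantee sought for RCD without changing the meaning of the models. We also proved that equivalence is decidable and coNP-hard.

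Several questions remain. The exact complexity of equivalence lies between the two bounds of Theorem 5. CRCD examines every path of at most $2h$ hops, whereas RCD-Light orients sparse models in time polynomial in their size, and we do not know whether a complete algorithm for bridge burning can do the same. Finally, Theorem 4 assumes perfect tests over all skeletons, as the earlier completeness results do. The behavior of CRCD on a single finite data set remains to be studied.
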